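# Optimal Online and Distributed Robust Consolidation with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large corrupted regression problem can be solved by fitting each mini-batch separately and consolidating the estimates. When more than half of the estimates lie within an unknown distance $\epsilon$ of the true coefficients, Zhang, Zhao, Boedihardjo and Lu bound the consolidated error by $5\epsilon$, and by slightly more after one online update. We give a deterministic method with error $(\sqrt2+\eta)\epsilon$ for any fixed $\eta>0$. It reads $m$ estimates once, in adversarial order, and stores only polylogarithmically many. The bound holds at every moment at which the accurate estimates form a majority, even by a single vote. The same method gives a one-round distributed algorithm. We also prove that $\sqrt2$ is optimal: every smaller constant requires $\Omega(m)$ bits of memory or communication, even with randomization.

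## I. Introduction

Regression data often arrive in batches that cannot be stored together, and an adversary may concentrate its corruption on a few of them. Zhang et al. [1] run a robust solver on each batch and then consolidate the resulting vectors. Their main theorems bound the error by $5\epsilon$ for the distributed algorithm DRLR, and by $5\epsilon+4\epsilon/(\lfloor m/2\rfloor+1)$ for one update of the online algorithm ORLR. Both bounds rest on a majority of $m$ stored estimates being $\epsilon$-accurate.

Three obstacles stand in the way of a sharp guarantee for a whole stream.

1) **The majority can be arbitrarily thin.** Samples and approximate counts cannot tell which of two nearly equal groups is larger.
2) **The order is adversarial.** If identical wrong estimates fill the window of ORLR at the start, they remain its dominating set, however many accurate estimates follow.
3) **Compression errors accumulate.** Repeatedly merging representatives moves points farther at every level, which spoils the constant.

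We assign each estimate, once and permanently, to one of a small number of cells, and we count the cells exactly. Our contributions are the following.

- **An online guarantee for the entire stream.** The error is at most $(\sqrt2+\eta)\epsilon$ whenever a majority of the estimates seen so far are accurate (Theorem 7).
- **A distributed guarantee with short messages.** The same bound holds when each machine sends one polylogarithmic summary of all its batches (Theorem 6).
- **An intersection theorem.** Any small family of balls that a summary cannot exclude has a common point after dilation by $\sqrt2$ (Theorem 4). This is the main new ingredient.
- **A matching lower bound.** No constant below $\sqrt2$ is possible with $o(m)$ bits (Theorem 8).

Section II discusses earlier work and Section III states the problem. Section IV describes the algorithms, Section V analyzes them, and Section VI concludes.

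## II. Related Work

**Robust consolidation.** Selecting the estimate with the smallest median distance to the others gives error $3\epsilon$ [2], following an idea of Nemirovski and Yudin. The geometric median gives $(1-f)\epsilon/\sqrt{1-2f}$ when a fraction $f$ of the estimates is bad [3]. This bound diverges at a bare majority. Results on plurality points give a constant of about $1.80$ [4], and show that no rule beats $2/\sqrt3$ in dimension at least two [5].

Pairwise intersecting Euclidean balls share a point after dilation by $\sqrt2$. This Jung-type fact is a case of the inflation theorem in [6], and it gives the constant $\sqrt2$ when all estimates are available. It does not apply after compression, because two balls consistent with a short summary can be disjoint.

**Online and distributed summaries.** The Boyer–Moore vote [7] solves the case $\epsilon=0$. Narayanan [8] gives deterministic constant-factor algorithms for 1-center clustering with outliers on stored data. Streaming coresets for clustering with outliers, such as [9], grow with the number of outliers, which here can be nearly $m/2$.

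The closest streaming work is that of Agarwal and Sharathkumar [10], who obtain the factor $\sqrt2$ for farthest-point queries without outliers. Our lower bound adapts their use of nearly orthogonal vectors. Our cells are an online analogue of the pseudorandom spheres of Andoni and Razenshteyn [11]. We also use kernel halving with merge-and-reduce [12], the dimension-free Helly principle [13], the perceptron argument, and Lepski's selection rule [14]. The versions we need are proved below.

## III. Problem Formulation

As in [1], batch $i$ has $n$ samples and satisfies
$$y^{(i)}=[X^{(i)}]^T\beta_*+u^{(i)}+\varepsilon^{(i)},$$
where $u^{(i)}$ is adversarial corruption and $\varepsilon^{(i)}$ is dense noise. A batch solver returns $z_i\in\mathbb R^p$. We assume that $\|z_i-\beta_*\|\le\epsilon$ whenever at most $\gamma_0n$ samples of the batch are corrupted. Any solver with this property may be used.

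Suppose the first $t$ batches have overall corruption ratio at most $\gamma_0/2$. Then fewer than $t/2$ of them have more than $\gamma_0n$ corruptions [1, Lemma 2], so
$$\#\{i\le t:\ z_i\in B(\beta_*,\epsilon)\}>t/2. \tag{1}$$
Here $B(c,r)$ is the closed Euclidean ball. Condition (1) is the only property of the data that we use.

The algorithm does not know $\epsilon$. It is given a bound $m\ge4$ on the number of batches and a range $0<\epsilon_{\min}\le\epsilon\le\epsilon_{\max}$. This range, which [1] does not need, costs only a factor logarithmic in $\Delta=\epsilon_{\max}/\epsilon_{\min}$. Logarithms are to base two.

For a target $\eta\in(0,1]$, set
$$\lambda=\frac{\eta^2}{500},\qquad k=\Big\lceil\frac8{\lambda^2}\Big\rceil+1,\qquad \delta=\frac1{4k},\qquad \theta=\Big(\frac{\delta\lambda^2}2\Big)^2,\qquad \xi=\frac{\lambda^2}{25}.$$

## IV. Methodology

We keep one summary for each scale $s=2^i\epsilon_{\min}$, where $0\le i\le\lceil\log\Delta\rceil$. The summary and its decoder are described in units in which $s=1$.

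### A. Single-Scale Summary

The basic component is a filter. It uses a kernel $\kappa(z,z')=\langle\phi(z),\phi(z')\rangle$ with $\|\phi\|\le1$, and it maintains a growing set of *anchors*. Put $L=\lceil\log m\rceil$ and $b=\lceil L^2/\theta^2\rceil$.

**Algorithm 1 (Filter).** On receiving $z$:

1. If $\kappa(z,a)>\theta$ for some anchor $a$, *forward* $z$ with the first such $a$ and stop. Otherwise *retain* $z$: count it and put it in buffer $0$.
2. Points in buffer $i$ have weight $2^i$. Whenever a buffer has $2b$ points, pair them, move one point of each pair to the next buffer, and discard the other. Choose pair by pair, so that $\phi(\text{moved})-\phi(\text{discarded})$ has nonpositive inner product with the sum of the earlier differences in this halving.
3. If the retained count exceeds $1+\theta$ times its value at the last checkpoint (initially zero), declare a checkpoint. All currently buffered points become permanent anchors.

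We arrange filters in a tree whose nodes are created when first needed. Every estimate enters at the root. Each other node has a label $(g,\rho)$ and receives only points of $B(g,\rho)$.

- **Root.** It runs the filter with $\kappa(z,z')=1/(1+\|z-z'\|^2)$. This is a mixture of Gaussian kernels, so it has a feature map. A point forwarded with anchor $a$ goes to the child $(a,\theta^{-1/2})$.
- **Inner node, $\rho>\lambda$.** Write $v_z=(z-g)/\rho$ and $\rho'=\rho\sqrt{1-\theta}$. If $\|v_z\|^2\le1-\theta$, then $z$ goes to the child $(g,\rho')$. Otherwise it enters a filter with $\kappa(z,z')=\langle v_z,v_{z'}\rangle^2$. A point forwarded with anchor $a$ goes to the child $(g+\rho\sqrt\theta\,u,\ \rho')$, where $u=\pm v_a/\|v_a\|$ and the sign makes $\langle v_z,u\rangle>0$.
- **Leaf, $\rho\le\lambda$.** It retains every point it receives and records only their number.

A point forwarded by an inner node lies in its child's ball. Indeed, $\langle v_z,u\rangle>\sqrt\theta$ implies $\|v_z-\sqrt\theta u\|^2\le1-\theta$.

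**Definition 1 (Summary).** A *cell* has a center, a radius and a weight. A non-leaf node with fewer than $1/\theta$ retained points keeps them explicitly, and each is a cell of radius $0$ and weight $1$. Every other node contributes one cell $(g,\rho)$, weighted by its retained count. For the root we set $\rho=\infty$. The *summary* is the list of all cells.

The cells thus partition the estimates seen so far.

**Definition 2 (Heavy Ball).** A ball $B(c,R)$ with $R>0$ *holds* the cell $(g,\rho)$ if $\|c-g\|^2+\rho^2\le R^2$. It *touches* the cell if $\|c-g\|\le R+\rho$. A cell of infinite radius is touched by every ball and held by none.

The ball's *score* on a cell is $1$ if it holds the cell, $\delta$ if it only touches it, and $0$ otherwise. The ball is *heavy* if its average score, weighted by the cell weights, exceeds $1/2$.

### B. Distributed Robust Consolidation

Each machine sends its summaries to a coordinator, which concatenates them scale by scale. The coordinator then searches for a point close to all heavy balls. The search uses a few auxiliary coordinates, in which all data are zero.

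**Definition 3 (Candidate List).** Let $Y$ be a finite set and $e$ an unused coordinate vector. Choose a point $y_0\in Y$, a multiple $\ell$ of $\xi$ in $[0,2+\xi]$, and a sequence of at most $4/\xi^2$ steps of the form $\pm\xi(y-y_0)/\|y-y_0\|$ with $y\in Y\setminus\{y_0\}$.

Start at $x=y_0$ and take these steps, projecting onto $B(y_0,\ell)$ after each. The resulting candidate is $x+\sqrt{\ell^2-\|x-y_0\|^2}\,e$. The list $\mathcal C(Y)$ consists of the candidates from all choices.

**Algorithm 2 (Decoder).** Start with $\beta=0$ and repeat:

1. Let $Y$ consist of $\beta$ and the centers of all cells of finite radius. Form $\mathcal C(Y)$ with a fresh coordinate.
2. Look for a heavy ball $B(c,R)$ with $c\in\mathcal C(Y)$, with $R\in(0,2]$ a multiple of $\lambda$, and with $\|\beta-c\|>\sqrt2R+2\lambda$.
3. If there is one, project $\beta$ onto $B(c,\sqrt2R+\lambda)$. Otherwise return the first $p$ coordinates of $\beta$.

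Let $\beta_s$ be the output at scale $s$, in the original units.

**Algorithm 3 (Scale Selection).** Start at the largest scale. While $s>\epsilon_{\min}$ and $\|\beta_{s/2}-\beta_s\|\le\eta s/8$, replace $s$ by $s/2$. Return $\hat\beta=\beta_s$.

### C. Online Robust Consolidation

When a batch arrives, we compute its estimate, insert that estimate into the tree of every scale, and discard the batch. Algorithms 2 and 3 are run whenever an answer is wanted. They do not change the summaries.

## V. Theoretical Recovery Analysis

We first show that a slight enlargement of a true majority ball is heavy. We then prove the intersection property, deduce the two recovery theorems, and finish with the lower bound.

**Lemma 1.** *A filter stores $O(\theta^{-3}L^4)$ points. If it has retained $N\ge1/\theta$ points, then*
$$\sum_{z,z'\text{ retained}}\kappa(z,z')\le4\theta N^2. \tag{2}$$

*Proof.* There are $O(L/\theta)$ checkpoints and $O(bL)$ buffered points at any time. This gives the storage bound.

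The $b$ differences in one halving have norm at most $2$ each, so the greedy choice makes their sum have norm at most $2\sqrt b$. After $j$ retentions, buffer $i$ has been halved at most $j/(2^{i+1}b)$ times, and at most $L$ buffers have been halved. The buffers have total weight $j$. Their weighted feature sum therefore differs from the feature sum of all retained points by at most $Lj/\sqrt b\le\theta j$ in norm.

Suppose $z$ is retained after $j$ others, of which $j'$ had been retained at the last checkpoint. Every point buffered at that checkpoint is an anchor, so it has kernel value at most $\theta$ with $z$. Also $j-j'\le\theta j'$. Hence
$$\sum_{z'\text{ retained earlier}}\kappa(z,z')\le\theta j'+\theta j'+(j-j')\le3\theta j.$$
Summing over $z$ bounds the left side of (2) by $N+3\theta N^2\le4\theta N^2$. ∎

**Lemma 2.** *Consider a summary, or a concatenation of summaries. If $r\le1$ and $B(c,r)$ contains more than half of the summarized estimates, then $B(c,r+2\lambda)$ is heavy.*

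*Proof.* It suffices to show that the fraction of each cell's points lying in $B(c,r)$ is at most the score of $B(c,r+2\lambda)$ on that cell. Assume this fraction is positive, so the cell is touched. Let $N$ be its weight.

If $\rho\le\lambda$, then $\sqrt{\|c-g\|^2+\rho^2}\le r+2\lambda$ and the score is $1$.

For a root cell, any two points of $B(c,r)$ have kernel value at least $1/5$. The kernel is nonnegative, so (2) bounds the fraction by $\sqrt{20\theta}\le\delta$.

For an inner cell, write $c-g=\|c-g\|u$ with $\|u\|=1$. By (2),
$$\sum_z\langle v_z,u\rangle^2\le\Big\|\sum_zv_zv_z^T\Big\|_F\le2\sqrt\theta N=\delta\lambda^2N.$$
So at most $\delta N$ of its points have $\langle v_z,u\rangle\ge\lambda$. If the fraction exceeds $\delta$, some point $z\in B(c,r)$ of the cell has $\langle v_z,u\rangle<\lambda$. Since $\|v_z\|^2>1-\theta$,
$$r^2\ge\|c-g\|^2+(1-\theta)\rho^2-2\lambda\rho\|c-g\|\ge(1-2\lambda)\big(\|c-g\|^2+\rho^2\big).$$
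Finally $r/\sqrt{1-2\lambda}\le r+2\lambda$, so the cell is held. ∎

Two heavy balls can be disjoint. The next lemma restricts how this can happen.

**Lemma 3.** *Take a tree whose vertices are between $2$ and $k$ heavy balls, with adjacent balls disjoint. Color it properly with two colors.*

*(i) For each color, some cell is held by all balls of that color.*

*(ii) Some cell is held by all balls of one color and touched by a ball of the other.*

*Proof.* Let the tree have $E\le k-1$ edges. For a cell, put $F=\sum_i\deg(i)\,\mathrm{score}(i)$. By heaviness, the weighted average of $F$ over the cells exceeds $E$.

The set $H$ of balls holding a cell is independent in the tree, because they all contain its center. An independent set that meets every edge of a tree is a color class. So there are two cases:

- If $H$ is not a color class, then $F\le E-1+2E\delta\le E-\frac12$.
- If $H$ is a color class, then $F\le E+E\delta$. Moreover, $F>E$ only if a ball of the other color touches the cell.

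Some cell has $F>E$, which proves (ii).

For (i), fix a ball $i_0$. The average of $F+\frac12\mathrm{score}(i_0)$ exceeds $E+\frac14$. Unless $H$ is the color class of $i_0$, this quantity is at most $E+(E+\frac12)\delta\le E+\frac14$. Hence $H$ is that class for some cell. ∎

**Theorem 4 (Intersection Property).** *In any Euclidean space containing the cells, let $B(c_i,R_i)$ be at most $k$ heavy balls. Then the balls $B(c_i,\sqrt2R_i)$ have a common point.*

*Proof.* Suppose not.

*Step 1: two groups of directions.* Place the origin at a minimizer of $\max_i\|x-c_i\|/R_i$. The minimum exceeds $\sqrt2$. By the optimality condition, after discarding some balls we have
$$\|c_i\|>\sqrt2R_i,\qquad \sum_i\nu_iu_i=0,\qquad\text{where } u_i=c_i/\|c_i\|\text{ and }\nu_i>0.$$
Every point of ball $i$ is nonzero and makes an angle less than $\pi/4$ with $u_i$.

Join $i$ and $j$ by an edge when $\langle u_i,u_j\rangle<0$. Adjacent balls are disjoint. The sums of $\nu_iu_i$ over the connected components have nonnegative pairwise inner products and add to zero, so each is zero. We keep one component, which has at least two vertices.

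Apply Lemma 3(i) to a spanning tree. It splits the vertices into two sides $A$ and $D$, and the balls on each side have a common point. In particular, every edge joins $A$ to $D$.

For a nonempty subset $X$ of one side, let
$$M(X)=\sum_{i\in X}\nu_i,\qquad \sigma(X)=\sum_{i\in X}\nu_iu_i.$$
If $x$ is the unit vector toward that side's common point, then $M/\sqrt2<\langle x,\sigma\rangle\le\|\sigma\|\le M$. We can therefore define $\alpha(X)\in(0,\pi/4]$, $T(X)$ and $W(X)\ge0$ by
$$M=\sqrt2\|\sigma\|\cos\alpha,\qquad T=\sqrt2\|\sigma\|\sin\alpha,\qquad W=M-T.$$
Then $\angle(x,\sigma)\le\alpha$ and $T^2=2\|\sigma\|^2-M^2$. A singleton has $W=0$. For the empty set, put $M=T=W=0$ and $\sigma=0$.

*Step 2: two inequalities.* For disjoint subsets $X_1,X_2$ of one side,
$$W(X_1\cup X_2)\le W_1+W_2+2\min(T_1,T_2), \tag{3}$$
where subscripts indicate the set. This is trivial if either set is empty. Otherwise $\angle(\sigma_1,\sigma_2)\le\alpha_1+\alpha_2$, so $2\langle\sigma_1,\sigma_2\rangle\ge M_1M_2-T_1T_2$. It follows that $T(X_1\cup X_2)^2\ge(T_1-T_2)^2$, which is (3).

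Next, suppose all balls in a nonempty subset $X$ of one side hold a cell $(g,\rho)$, and ball $d$ touches that cell. We claim that
$$-\sqrt2\,\langle u_d,\sigma(X)\rangle<T(X). \tag{4}$$
Put $\ell=\sqrt{\|g\|^2+\rho^2}>0$. For $i\in X$, holding the cell and $R_i^2<\|c_i\|^2/2$ give
$$2\|c_i\|\langle u_i,g\rangle\ge\tfrac12\|c_i\|^2+\ell^2\ge\sqrt2\|c_i\|\ell.$$
Thus $\langle\sigma,g\rangle\ge M\ell/\sqrt2=\|\sigma\|\ell\cos\alpha$. Let $y$ be the vector of length $\ell/\cos\alpha$ in the direction of $\sigma$. Then $\langle y,g\rangle\ge\ell^2$, so
$$\|y-g\|^2+\rho^2\le\|y\|^2-\ell^2=\|y\|^2\sin^2\alpha.$$
Take a point $h$ common to ball $d$ and $B(g,\rho)$. Using $\alpha\le\pi/4$,
$$\|y-h\|\le\|y-g\|+\rho\le\sqrt2\|y\|\sin\alpha\le\|y\|\sin(\pi/4+\alpha).$$
Hence $\angle(h,\sigma)\le\pi/4+\alpha$. Since $\angle(h,u_d)<\pi/4$, we get $\angle(u_d,\sigma)<\pi/2+\alpha$, which is (4).

*Step 3: induction over subfamilies.* For a set $I$ of vertices, let unprimed quantities refer to $I\cap A$ and primed ones to $I\cap D$. We prove by induction on $|I|$ that
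$$-2\sqrt2\,\langle\sigma,\sigma'\rangle\le\Phi(I):=2MM'-WW', \tag{5}$$
with strict inequality if $I$ is connected and $|I|\ge2$. For $|I|\le1$, both sides vanish.

Suppose $I$ is connected and $|I|\ge2$. Apply Lemma 3(ii) to a spanning tree of $I$, whose color classes are $I\cap A$ and $I\cap D$. By symmetry, assume that some cell is held by all of $I\cap A$ and touched by $d\in I\cap D$.

Now add $d$ back to $I\setminus\{d\}$. By (4), the left side of (5) increases by less than $2\nu_dT$. The quantity $M'$ increases by $\nu_d$, and by (3), $W'$ increases by at most $2\nu_d$. So $\Phi$ increases by at least $2\nu_d(M-W)=2\nu_dT$. This proves (5) strictly.

Suppose instead that $I$ splits into nonempty sets $I_1,I_2$ with no edges between them. Inner products across the split are nonnegative, so it suffices to show $\Phi(I)\ge\Phi(I_1)+\Phi(I_2)$. Put $\tau=\min(T_1,T_2)$ and $\tau'=\min(T_1',T_2')$. By (3),
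$$\begin{aligned}
WW'-W_1W_1'-W_2W_2'
&\le W_1W_2'+W_2W_1'+2\tau(W_1'+W_2')+2\tau'(W_1+W_2)+4\tau\tau'\\
&\le2(W_1+\tau)(W_2'+\tau')+2(W_2+\tau)(W_1'+\tau')\\
&\le2M_1M_2'+2M_2M_1'.
\end{aligned}$$
This is the required inequality.

*Step 4: contradiction.* The whole family is connected and has $\sigma'=-\sigma$. The strict form of (5) gives
$$\begin{aligned}
2\sqrt2\|\sigma\|^2&<MM'-TT'+MT'+TM'\\
&=2\|\sigma\|^2\big(\cos(\alpha+\alpha')+\sin(\alpha+\alpha')\big)\le2\sqrt2\|\sigma\|^2,
\end{aligned}$$
which is impossible. ∎

**Lemma 5.** *Algorithm 2 always stops within $K=\lceil36/\lambda^2\rceil+2$ rounds. If (1) holds and $s\ge\epsilon$, then*
$$\|\beta_s-\beta_*\|\le\sqrt2\,\epsilon+9\lambda s. \tag{6}$$

*Proof.* Take $s=1$ and work in $\mathbb R^{p+K}$.

*Termination.* If there is no heavy ball of radius at most $2$, the algorithm stops at once. Otherwise we claim that some point $\beta^\circ$ lies within $\lambda$ of the $\sqrt2$-dilate of every such ball.

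Choose one dilate, with center $x_1$. After choosing $j\le k$ dilates, let $x_j$ be the point of their intersection nearest to $x_1$. It exists by Theorem 4. If some dilate is farther than $\lambda$ from $x_j$, choose it next. The projection inequality gives
$$\|x_{j+1}-x_1\|^2\ge\|x_j-x_1\|^2+\|x_{j+1}-x_j\|^2>\|x_j-x_1\|^2+\lambda^2.$$
All the $x_j$ lie in the first dilate, so $\|x_j-x_1\|^2\le8\le(k-1)\lambda^2$. The process therefore stops before $j=k$, and its last point serves as $\beta^\circ$.

Every projection in Algorithm 2 is onto a ball of radius at most $3$ that contains $\beta^\circ$. After the first, $\|\beta-\beta^\circ\|^2\le36$. Each later projection moves $\beta$ by more than $\lambda$, so it lowers this squared distance by more than $\lambda^2$. This bounds the number of rounds.

*Accuracy.* By Lemma 2, $B(\beta_*,\epsilon+2\lambda)$ is heavy. Since $\delta<1/2$, it holds some cell. That cell's center $y_0$ is within distance $2$ of $\beta_*$. Translate so that $y_0=0$, and let $Y$ be the set used in the last round.

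Round $\|\beta_*\|$ up to a multiple $\ell$ of $\xi$, and start at $x=0$. Whenever some $y\in Y$ has $|\langle\beta_*-x,y\rangle|>\xi\|y\|$, take the step $\pm\xi y/\|y\|$ toward $\beta_*$ and project onto $B(0,\ell)$. Each such step lowers $\|\beta_*-x\|^2$ by more than $\xi^2$, so there are at most $4/\xi^2$ steps. The resulting candidate $c\in\mathcal C(Y)$ satisfies, for every $y\in Y$,
$$\big|\|c-y\|^2-\|\beta_*-y\|^2\big|\le5\xi+2\xi\|y\|\le9\xi+2\xi\|\beta_*-y\|.$$
Let $\zeta=\big|\|c-y\|-\|\beta_*-y\|\big|$. The left side is at least $\zeta\max(\zeta,\|\beta_*-y\|)$. So either $\zeta=0$ or $\zeta\le9\xi/\zeta+2\xi$. In both cases $\zeta\le5\sqrt\xi=\lambda$.

Choose a multiple $R$ of $\lambda$ in $[\epsilon+3\lambda,\epsilon+4\lambda]$. On every cell, $B(c,R)$ scores at least as much as $B(\beta_*,\epsilon+2\lambda)$, so it is heavy. The algorithm stopped and $\beta\in Y$, so
$$\|\beta-\beta_*\|\le\|\beta-c\|+\lambda\le\sqrt2R+3\lambda\le\sqrt2\epsilon+9\lambda.$$
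Dropping the auxiliary coordinates does not increase this distance. ∎

Below, $a=a(\eta)$ is a sufficiently large constant, polynomial in $1/\eta$, and
$$Q=(1+\log\Delta)(\log m)^a.$$
Running times count arithmetic operations, comparisons and square roots. They exclude the batch solver.

**Theorem 6 (Distributed Recovery Property).** *Let $t\le m$ estimates satisfying (1) be divided arbitrarily among $q$ machines. In one round, each machine sends $O(Q)$ cells, and the coordinator deterministically returns $\hat\beta$ with*
$$\|\hat\beta-\beta_*\|\le(\sqrt2+\eta)\epsilon.$$
*The coordinator takes time $O\big(p(1+\log\Delta)(q\log m)^a\big)$.*

*Proof.* Let $s_1<2\epsilon$ be the smallest scale that is at least $\epsilon$, and let $s$ be the scale selected by Algorithm 3.

If $s\le s_1$, the successful tests give $\|\beta_s-\beta_{s_1}\|\le\eta s_1/4\le\eta\epsilon/2$. By (6) at scale $s_1$, the error is at most $(\sqrt2+18\lambda+\eta/2)\epsilon\le(\sqrt2+\eta)\epsilon$.

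If $s>s_1$, the test failed at $s$, and (6) applies to both $s$ and $s/2$. Therefore
$$\eta s/8<2\sqrt2\epsilon+13.5\lambda s.$$
Since $13.5\lambda\le\eta/16$, this gives $s<46\epsilon/\eta$. By (6), the error is at most $(\sqrt2+414\lambda/\eta)\epsilon\le(\sqrt2+\eta)\epsilon$.

For the resource bounds, Lemma 1 shows that each node has $O(\theta^{-3}L^4)$ children. Radii start at $\theta^{-1/2}$ and shrink by the factor $\sqrt{1-\theta}$ until they are at most $\lambda$. The depth is thus $O(\theta^{-1}\log(1/\theta))$. As $\theta=\Theta(\eta^{16})$, each tree has $(\log m)^{\mathrm{poly}(1/\eta)}$ nodes, cells and stored points. Finally, each of the at most $K$ decoding rounds examines $(2|Y|)^{O(\lambda^{-4})}$ balls. ∎

**Theorem 7 (Online Recovery Property).** *The online algorithm is deterministic. It stores $O(Q)$ input estimates and $O(Q)$ counters and pointers, and takes time $O(pQ)$ per update or answer. For every stream and every time $t\le m$ at which (1) holds, its answer satisfies*
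$$\|\hat\beta_t-\beta_*\|\le(\sqrt2+\eta)\epsilon.$$
*In particular, this holds whenever the first $t$ batches have overall corruption ratio at most $\gamma_0/2$.*

*Proof.* Apply Theorem 6 with $q=1$ to the first $t$ estimates. Its proof bounds the size of the trees. Node labels need not be stored, because they are determined by the anchors and signs along the path from the root. An update visits one path per scale and performs at most $L$ halvings per scale. ∎

No assumption is made about earlier prefixes, and the adversary may observe the entire state. The answer at time $t$ remains accurate whatever batch arrives next, which covers the one-update setting of [1, Theorem 5].

For the lower bound we use the Index theorem [15]. Suppose Alice has $N$ bits and Bob has an index. Any one-way protocol from which Bob learns the indexed bit with probability at least $2/3$ on every input uses $\Omega(N)$ bits, even with shared randomness.

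**Theorem 8 (Optimality).** *Let $\eta\in(0,1]$ and $\Delta\ge8/\eta$. Let $m$ be odd and $p\ge C_0\eta^{-2}\log m$, where $C_0$ is an absolute constant. Suppose a randomized algorithm reads $z_1,\dots,z_m$ once and, for every $(\beta_*,\epsilon)$ satisfying (1) at $t=m$ with $\epsilon$ in the given range, has error at most $(\sqrt2-\eta)\epsilon$ with probability at least $2/3$. Then it uses $\Omega(m)$ bits of memory. The same bound holds for one-round communication from two machines to a coordinator.*

*Proof.* Rescale so that $\epsilon_{\min}=\eta/4$, and hence $\epsilon_{\max}\ge2$. Write $m=2N-1$. By Hoeffding's inequality and a union bound, there are $2N$ vectors $f_{j,0},f_{j,1}\in\{\pm p^{-1/2}\}^p$, for $j\le N$, whose pairwise inner products are at most $\eta/4$ in absolute value.

Alice has bits $b_1,\dots,b_N$. She feeds $f_{1,b_1},\dots,f_{N,b_N}$ to the algorithm and sends its state to Bob. Bob, with index $i$, appends $N-1$ copies of $f=f_{i,1}$.

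- If $b_i=1$, then $N$ estimates equal $f$. So (1) holds with $\beta_*=f$ and $\epsilon=\eta/4$.
- If $b_i=0$, all $N$ of Alice's estimates lie within $\sqrt{2+\eta/2}$ of $-f$. So (1) holds with $\beta_*=-f$ and $\epsilon=\sqrt2+\eta/4$.

The two balls of acceptable outputs have centers at distance $2$. Their radii sum to $(\sqrt2-\eta)(\sqrt2+\eta/2)<2$, so they are disjoint. Bob therefore learns $b_i$ with probability at least $2/3$, and the state has $\Omega(N)$ bits.

In the distributed case, Bob simulates the second machine and the coordinator. ∎

Fix $\eta$ and $\Delta$, and take $p=\Theta(\log m)$. On these inputs, Theorem 7 attains $\sqrt2+\eta$ with polylogarithmically many bits, while $\sqrt2-\eta$ requires linearly many.

## VI. Conclusion

When the accuracy of the batch solver is unknown and the accurate batches form a bare majority, $\sqrt2$ is the exact threshold for consolidation with sublinear memory or one-round communication. This lowers the constant $5$ of [1] and extends its online guarantee from one update to the whole stream.

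The result is theoretical: the exponent $a(\eta)$ is large, and we report no experiments. The lower bound concerns rules that see only the batch estimates. It does not determine the best constant when $\epsilon$ is known exactly or when all estimates may be stored.
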